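\documentclass[11pt,a4paper]{article}
\usepackage[margin=20mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\rmd}{{\rm d}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\res}{res}

\title{Birational independence properties:\\ matrix extension and potential correspondence}
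\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The potential correspondence sends a Gibbs density $e^{-V}$ to the maximizer of Voiculescu's free entropy with potential $V$. Separate calculations have shown that it turns the Lukacs and Matsumoto--Yor properties into their free analogues. We prove a general theorem behind these facts. Let $F$ be any birational map of the plane, extended to pairs of matrices through a factorization into elementary maps. If four potentials with rational derivatives satisfy the scalar equation which says that $F$ preserves independence, then they satisfy the corresponding equation for matrices of every size. For a real factorization, it follows that $F$ preserves the freeness of bounded variables whose laws are critical for these potentials, whenever it is defined at those variables. If the factorization also respects the spectral intervals and the potentials are confining, it carries equilibrium measures to equilibrium measures. Rationality is automatic for positive $C^2$ probability densities when $F$ is a diffeomorphism of rectangles with nonvanishing partial derivatives. The proof uses a birationally invariant determinant attached to plane curves.
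\end{abstract}

\section{Introduction}

There are two established ways of passing from a classical distribution to a free one. The Bercovici--Pata bijection \cite{BP99} respects convolution and limit theorems. The other way, pointed out by Hasebe and Szpojankowski \cite{HS19}, sends a density $e^{-V}$ to the maximizer $\mu_V$ of the free entropy with potential $V$. Sakuma and Ueda \cite{SU25} named it the {\it potential correspondence}. They showed that it sends a family of inverse gamma and scaled beta prime laws to generalized Meixner-type free gamma distributions, and that the two families obey the same product formulas. They also remarked that hardly any general facts about the correspondence are known.

The main evidence in its favor comes from {\it independence properties}, in which a map $F$ takes an independent pair to another independent pair. The best known ones are due to Lukacs \cite{Luk55} and to Matsumoto and Yor \cite{MY01}. Sasada and Uozumi \cite{SU22} placed most known examples in a hierarchy of quadrirational Yang--Baxter maps, and Gyotoku \cite{Gyo26} related the subject to web geometry. Several of these properties have been extended to random matrices \cite{OR62,LW00,LPW26}. Free versions have then been obtained by letting the size tend to infinity \cite{CC04,Szp15,Szp17,Pil19}, and the free laws that appear are the ones given by the potential correspondence. Piliszek \cite{Pil19} asked whether free analogues always exist and how they can be found.

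So far the step from scalars to matrices has been made separately for each map. It is not a formal step. For instance, the identity
\begin{align}\label{eq:five}
(x+y)^4+(x-y)^4=2x^4+2y^4+12(xy)^2
\end{align}
fails for traces of matrices, since $\Tr X^2Y^2\neq \Tr (XY)^2$ in general. This identity relates five variables, whereas an independence property relates four. We show that with four variables, and potentials with rational derivatives, no such failure occurs for any birational map.

We use the following terminology.
\begin{itemize}
\setlength{\itemsep}{0pt}
\item ({\it Words}) A {\it move} is one of the maps
\begin{align*}
&{\rm (M1)}\ \ (A,B)\mapsto(B,A), && {\rm (M2)}\ \ (A,B)\mapsto(A+f(B),B),\\
&{\rm (M3)}\ \ (A,B)\mapsto(f(B)A,B), && {\rm (M4)}\ \ (A,B)\mapsto(A^{-1},B),
\end{align*}
where $f\ne0$ is a rational function. A {\it word} is a finite sequence of moves. It defines a birational map $(X,Y)\mapsto(U,W)$ of $M_N(\C)^2$ for each $N$. For $N=1$ we write $(u,w)=F(x,y)$. By the Noether--Castelnuovo theorem, every birational map $F$ of $\C^2$ comes from a word.

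\item ({\it Jacobian factor}) Let $\Delta_N(X,Y)$ be the product of $\det f(B)$ over the moves (M3) and of $(\det A)^{-2}$ over the moves (M4) of the word. Up to sign, $\Delta_1$ is the Jacobian of $F$.

\item ({\it Selfadjoint form}) A word is {\it real} if all its functions $f$ have real coefficients. Its {\it selfadjoint form} is obtained by replacing $f(B)A$ with $\pm|f(B)|^{1/2}A|f(B)|^{1/2}$. It is {\it defined at} a selfadjoint pair if, step by step, $f$ has no pole on the spectrum of $B$, $\pm f>0$ on that spectrum in (M3), and $A$ is invertible in (M4).

\item ({\it Critical laws}) A compactly supported law $\mu$ is {\it critical for $V$} if $V'$ is continuous near its support and
\begin{align}\label{eq:SD}
\iint\frac{p(s)-p(t)}{s-t}\,\mu(\rmd s)\mu(\rmd t)=\int V'p\,\rmd\mu\qquad\text{for all polynomials }p.
\end{align}
This is the weak form of the equation $\mathcal H\mu=\frac12V'$ for the Hilbert transform.
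\end{itemize}

The map $F$ takes $e^{-V_1(x)-V_2(y)}\rmd x\rmd y$ to $e^{-V_3(u)-V_4(w)}\rmd u\rmd w$ when
$$
V_1(x)+V_2(y)+\log|\Delta_1|=V_3(u)+V_4(w).
$$
The differential of this equation is the case $N=1$ of
\begin{align}\tag{${\rm E}_N$}
\Tr\big(V_1'(X)\rmd X+V_2'(Y)\rmd Y\big)+\frac{\rmd\Delta_N}{\Delta_N}=\Tr\big(V_3'(U)\rmd U+V_4'(W)\rmd W\big).
\end{align}
When the $V_i'$ are rational, this is an identity of rational $1$-forms on $M_N(\C)^2$. Sections \ref{sec3} and \ref{sec4} prove the main result.

\begin{thm}[{\bf From scalars to matrices}, see Theorem \ref{thm:matrix}]\label{main1}
For every word and all rational functions $V_1',\dots,V_4'$, the equation $({\rm E}_1)$ implies $({\rm E}_N)$ for all $N\ge1$.
\end{thm}

In Section \ref{sec5}, we pass to free variables in a tracial $W^*$-probability space. The first statement does not require $e^{-V_i}$ to be integrable.

\begin{thm}[{\bf From independence to freeness}, see Theorem \ref{thm:free}]\label{main2}
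Suppose that a real word and real rational functions $V_1',\dots,V_4'$ satisfy $({\rm E}_1)$. Let $X,Y$ be free selfadjoint variables whose laws are critical for $V_1,V_2$. If the selfadjoint form is defined at $(X,Y)$, then its outputs $U,W$ are free, and their laws are critical for $V_3,V_4$.
\end{thm}

We say that a real word {\it matches} open intervals $I_1,\dots,I_4$ if the following holds in every unital $C^*$-algebra: the selfadjoint form is defined at all pairs with spectra in $I_1,I_2$, and it maps them onto the pairs with spectra in $I_3,I_4$.

\begin{thm}[{\bf Potential correspondence}, see Proposition \ref{prop:rational} and Theorem \ref{thm:corr}]\label{main3}
Let a real word match $I_1,\dots,I_4$. Suppose that $F$ takes $\rho_1\otimes\rho_2$ to $\rho_3\otimes\rho_4$, where $\rho_i=e^{-V_i}$ is a positive $C^2$ probability density on $I_i$. Assume that the $V_i'$ are rational, which is automatic if the four partial derivatives of $F$ vanish nowhere.
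\begin{enumerate}[\rm (1)]
\setlength{\itemsep}{0pt}
\item The selfadjoint form takes $e^{-\kappa\Tr(V_1(X)+V_2(Y))}\rmd X\rmd Y$ to $e^{-\kappa\Tr(V_3(U)+V_4(W))}\rmd U\rmd W$. Here $\kappa=N$ for Hermitian matrices and $\kappa=(N+1)/2$ for real symmetric matrices.
\item If $(1+t^2)\rho_i(t)\to0$ at both ends of $I_i$ for each $i$, then it takes a free pair with laws $\mu_{V_1},\mu_{V_2}$ to a free pair with laws $\mu_{V_3},\mu_{V_4}$.
\end{enumerate}
\end{thm}

In Section \ref{sec6}, we deduce the beta prime case of the entropy theorem of \cite{SU25}. We also give a matrix version of the top map of the hierarchy in \cite{SU22}, and a freeness property outside that hierarchy.

The proof of Theorem \ref{main1} has two parts. First we extend every nonzero $\phi\in\C(x,y)$ to a function $\Det\phi$ of two matrices, multiplicatively and compatibly with all words. This handles the logarithmic parts of the potentials. What remains is an identity $h=r_1(x)+r_2(y)=r_3(u)+r_4(w)$ between rational functions. We show that it is trivial unless the curves $h=t$ have genus at most one. In that case we read off the trace identity from $\Det(t-h)$ as $t\to\infty$.

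Several ingredients come from elsewhere. The action of birational maps on noncommuting variables was proposed by Kontsevich and studied by Usnich \cite{Usn11}; noncommutative Yang--Baxter maps appear in \cite{KK21}. The link between determinantal equations and line bundles without cohomology is classical \cite{BNR89,Bea00}, as is the use of adjoint forms to restrict birational maps \cite{BPV09}. The integrability computation in Lemma \ref{lem:adjoint} is of the kind used for monomial multiplier ideals \cite{How01}. The passage from matrices to free variables uses Voiculescu's conjugate variables \cite{Voi98,Voi99} and the random matrix method cited above.

\section{Preliminaries}

\subsection{Entropy functionals with potentials}\label{sec2.1}

Let $V$ be a $C^1$ function on an open interval $I$, and suppose that $V(t)-\log(1+t^2)\to\infty$ at both ends of $I$. Then
$$
\Sigma_V(\mu)=\iint\log|s-t|\,\mu(\rmd s)\mu(\rmd t)-\int V\rmd\mu
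$$
has a unique maximizer $\mu_V$, whose support is a compact subset of $I$ \cite[Theorem I.1.3]{ST97}. Moving $\mu_V$ by $t\mapsto t+\varepsilon p(t)$ shows that it is critical for $V$.

Let $J\subset I$ be a compact interval containing this support. Let $Z_N(V,J)$ be the mass of $e^{-N\Tr V(X)}\rmd X$ on the Hermitian matrices with spectrum in $J$. The large deviation principle for the eigenvalues (\cite{BG97}, \cite[Chapter 5]{HP00}) gives two facts. First,
\begin{align}\label{eq:Z}
N^{-2}\log\big(Z_N(V,J)/c_N\big)\to\Sigma_V(\mu_V),
\end{align}
where $c_N$ depends only on $N$. Second, under the normalized measure, the empirical eigenvalue distribution lies outside a given neighborhood of $\mu_V$ with probability $O(e^{-cN^2})$ for some $c>0$.

If $V'$ is rational, a critical law has no atoms. Indeed, \eqref{eq:SD} extends to $p(t)=(z-t)^{-1}$ and shows that the Cauchy transform $G$ satisfies
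$$
G(z)^2-V'(z)G(z)+\int\frac{V'(z)-V'(t)}{z-t}\mu(\rmd t)=0.
$$
Hence $G$ is bounded near the support.

\subsection{Selfadjoint forms}\label{sec2.2}

All moves commute with simultaneous conjugation, and the two forms of (M3) differ by conjugation by $|f(B)|^{1/2}$. So at every step the pair produced by the selfadjoint form is simultaneously similar to the pair produced by the word. In particular, the two pairs have the same spectra and the same traces of polynomials.

On Hermitian or real symmetric matrices, $A\mapsto P^{1/2}AP^{1/2}$ has Jacobian $(\det P)^\kappa$ and $A\mapsto A^{-1}$ has Jacobian $|\det A|^{-2\kappa}$. Thus the selfadjoint form satisfies
\begin{align}\label{eq:jac}
\rmd U\rmd W=|\Delta_N|^\kappa\,\rmd X\rmd Y.
\end{align}

\subsection{Conjugate variables}\label{sec2.3}

Let $(\calM,\tau)$ be a von Neumann algebra with a faithful normal tracial state, and let $X,Y\in\calM$ be free selfadjoint variables without atoms. Evaluation at $(X,Y)$ embeds the free skew field into the algebra of operators affiliated with $\calM$; see \cite[Theorem 1.1]{MSY} and the discussion following it. A rational expression is zero in this skew field when it vanishes at all matrix pairs in its domain \cite{Ami66}.

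Let $\calR$ be the smallest unital subalgebra of $\calM$ which contains $X,Y$ and is closed under taking inverses in $\calM$. The free difference quotients extend to the free skew field, which is a universal localization of the free algebra \cite{Coh06}. They restrict to derivations $\partial_X,\partial_Y\colon\calR\to\calR\otimes\calR$. We say that $\xi\in\calR$ is {\it conjugate to} a derivation $D\colon\calR\to\calR\otimes\calR$ if
$$
(\tau\otimes\tau)(Dr)=\tau(\xi r),\qquad r\in\calR .
$$

\begin{lem}\label{lem:conj}
If $V'$ is rational and the law of $X$ is critical for $V$, then $V'(X)$ is conjugate to $\partial_X$.
\end{lem}
\begin{proof}
For polynomials $r$ this follows from \eqref{eq:SD} and freeness \cite[Proposition 3.6]{Voi98}. Call $r\in\calR$ approximable if there are polynomials $p_n$ with $p_n\to r$ in norm and $\partial_Xp_n\to\partial_Xr$ in the projective tensor norm. The identity holds for such $r$.

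The elements $r$ with $r$ and $r^*$ approximable form a $*$-algebra. Let $r$ be such an element which is invertible in $\calM$, and choose $c>0$ so that $s=1-crr^*$ has norm less than one. Then $r^{-1}(1-s^n)=cr^*\sum_{k<n}s^k$ is approximable, and $\|\partial_X(s^n)\|\le n\|s\|^{n-1}\|\partial_Xs\|\to0$. So $r^{-1}$ is approximable, and likewise $(r^*)^{-1}$. Hence this $*$-algebra is all of $\calR$.
\end{proof}

Put $(p\otimes q)\#(a\otimes b)=pa\otimes bq$. If $\xi$ is conjugate to $D$, then expanding $D(arb)$ shows that
\begin{align}\label{eq:sharp}
b\xi a-b\,(\tau\otimes{\rm id})(Da)-({\rm id}\otimes\tau)(Db)\,a\quad\text{is conjugate to}\quad r\mapsto Dr\#(a\otimes b).
\end{align}

\section{Determinants attached to plane curves}\label{sec3}

\subsection{Construction}

Put $K=\C(x,y)$. A {\it prime divisor} of $K$ is an irreducible curve on a smooth surface with function field $K$; two such curves are identified when they define the same valuation. We use the same letter for the smooth projective model of the curve.

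A {\it marking} assigns to each prime divisor $C$ a line bundle $L_C$ with
$$
H^0(C,L_C)=H^1(C,L_C)=0.
$$
A general bundle of degree ${\rm genus}(C)-1$ has this property. In genus one, so does every nontrivial bundle of degree zero. Fix a marking and an integer $N\ge1$.

Let $C$ be an irreducible curve in the $(x,y)$-plane on which $y$ is not constant, and write $L=L_C$. Let $P_C\in\C(y)[x]$ be its monic equation and $n$ the degree of $P_C$. The polar divisor $D_y$ of $y$ on $C$ has degree $n$, so $H_y:=H^0(C,L(D_y))$ has dimension $n$ by the Riemann--Roch theorem. For general $\eta\in\C$, the evaluation map
$$
H_y\longrightarrow\bigoplus_{y(P)=\eta}L_P
$$
has kernel $(y-\eta)H^0(C,L)=0$, and is therefore bijective. Let $M(\eta)$ be the endomorphism of $H_y$ which corresponds to multiplication by $x(P)$ on each summand. Then
$$
\det(x-M(y))=P_C.
$$
If $x$ is constant on $C$, then $M$ is that constant. Otherwise \eqref{eq:Q} below shows that $M$ is rational in $\eta$. Let $M(Y)\in{\rm End}(H_y)\otimes M_N(\C)$ be the result of substituting $Y$ into its entries.

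Every element of $K^\times$ is uniquely the product of an element of $\C(y)^\times$ and integer powers of the $P_C$. This allows the following definition.

\begin{defn}
Let $\Det$ be the homomorphism from $K^\times$ to the nonzero rational functions on $M_N(\C)^2$ given by
$$
\Det f(y)=\det f(Y),\qquad \Det P_C=\det\big(1\otimes X-M(Y)\big).
$$
\end{defn}

The lines $x={\rm const}$ show that also $\Det f(x)=\det f(X)$.

\subsection{Birational invariance}

A word gives new generators $(u,w)$ of $K$ and new matrices $(U,W)$. We can repeat the construction with them, keeping the same marking.

\begin{thm}[Invariance of $\Det$]\label{thm:det}
The homomorphisms built from $(x,y;X,Y)$ and from $(u,w;U,W)$ coincide. In particular, let $Z$ be a matrix variable occurring at some step of a word, and let $z\in K$ be the corresponding scalar variable. Then
\begin{align}\label{eq:detZ}
\det f(Z)=\Det f(z)\qquad\text{for every rational function }f\neq0.
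\end{align}
\end{thm}
\begin{proof}
It suffices to treat a single move. Primes denote the objects after the move.

\underline{\bf Moves fixing $y$}: The curves on which $y$ is not constant are the same prime divisors before and after the move, except for $x=0$ and $x=\infty$ in (M4). The spaces $H_y$ do not change, and $M'$ is obtained from $M$ in the same way as $x'$ from $x$.

For (M2) we have $P_C'=P_C$ and $1\otimes X'-M'(Y)=1\otimes X-M(Y)$. For (M3) we have $P_C'=f(y)^nP_C$ and
$$
1\otimes X'-M'(Y)=(1\otimes f(Y))\big(1\otimes X-M(Y)\big).
$$
For (M4), both homomorphisms send $x$ to $\det X$. If $C$ is not the line $x=0$, then $P_C'=\det(-M(y))^{-1}P_C\,x^{-n}$ and
$$
1\otimes X^{-1}-M(Y)^{-1}=-M(Y)^{-1}\big(1\otimes X-M(Y)\big)(1\otimes X^{-1}).
$$
In each case, taking determinants gives $\Det'P_C'=\Det P_C'$.

\underline{\bf The exchange (M1)}: The two homomorphisms agree on $\C(x)^\times$ and on $\C(y)^\times$. Let $x$ and $y$ both be nonconstant on $C$. Put $H_x=H^0(C,L(D_x))$ and $H=H^0(C,L(D_x+D_y))$. Then $\dim H=\dim H_y+\dim H_x$, and we fix bases of the three spaces. Write $\iota$ for the inclusions into $H$, and $x\colon H_y\to H$, $y\colon H_x\to H$ for the multiplication maps. Consider the square matrix
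$$
S_N=\big[\,\iota\otimes X-x\otimes1\ \big|\ \iota\otimes Y-y\otimes1\,\big]\colon(H_y\oplus H_x)\otimes\C^N\to H\otimes\C^N .
$$

Define $Q(\eta)\colon H_y\oplus H_x\to H$ by $Q(\eta)(\phi,\psi)=\phi+(\eta-y)\psi$. For general $\eta$, the sections $\psi\in H_x$ have no pole on the fiber $y=\eta$. Evaluation on that fiber shows that $Q(\eta)$ is injective, hence bijective, and that
\begin{align}\label{eq:Q}
Q(\eta)^{-1}(x\phi)=(M(\eta)\phi,\ \ast\,),\qquad \phi\in H_y .
\end{align}
So $Q(Y)^{-1}S_N$ is block triangular, with diagonal blocks $1\otimes X-M(Y)$ and the identity. With $q=\det Q$ we obtain
$$
\det S_1=q(y)P_C,\qquad \det S_N=\det q(Y)\Det P_C=\Det(\det S_1).
$$
The same argument with the roles of $x$ and $y$ exchanged gives $\det S_N=\Det'(\det S_1)$. Hence $\Det'P_C=\Det P_C$.
\end{proof}

\section{Trace formulas}\label{sec4}

Fix a word, and suppose that rational functions $r_1,\dots,r_4$ satisfy
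\begin{align}\label{eq:h}
h:=r_1(x)+r_2(y)=r_3(u)+r_4(w).
\end{align}
We will show that
$$
T:=\Tr r_1(X)+\Tr r_2(Y)\qquad\text{and}\qquad T':=\Tr r_3(U)+\Tr r_4(W)
$$
are equal. M\"obius changes of one variable, the exchange of the variables, and affine changes of a pair are all given by words. We use them freely to normalize either side of \eqref{eq:h}.

\subsection{Adjoint forms}

Let $r$ be a rational function with poles $a\in\PP^1$ of orders $m_a$. Let $\Omega_r$ be the space of rational $1$-forms on $\PP^1$ which are regular away from these poles. For $\alpha\ge0$, let $\Omega_r^\alpha$ consist of those whose pole at each $a$ has order at most $1+\alpha m_a$.

The {\it exponents} of $r$ are the jumps of this filtration in $[0,1)$, counted with multiplicity. A constant has no exponents. If $r$ has $k\ge1$ poles, its exponents are
\begin{align}\label{eq:exp}
0\quad(k-1\text{ times}),\qquad j/m_a\quad(1\le j<m_a).
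\end{align}
There are $\deg r-1$ of them.

For $0<\gamma<1$, let $\calA_\gamma$ be the space of rational $2$-forms $\omega$ with
$$
\int_{\C^2}(1+|h|)^{-2\gamma}\,|\omega\wedge\overline\omega|<\infty .
$$
A birational map is biholomorphic outside null sets. So $\calA_\gamma$ is the same for both sides of \eqref{eq:h}.

\begin{lem}\label{lem:adjoint}
We have $\calA_\gamma=\sum_{\alpha+\beta<\gamma}\Omega_{r_1}^\alpha\wedge\Omega_{r_2}^\beta$.
\end{lem}
\begin{proof}
A locally square integrable meromorphic $2$-form is holomorphic. Thus $\calA_\gamma\subset\Omega_{r_1}\wedge\Omega_{r_2}$, and both sides are zero if $r_1$ or $r_2$ is constant.

Let $\omega\in\calA_\gamma$. Near a pair of poles, choose local coordinates $s,v$ with $r_1=s^{-m}$ and $r_2=v^{-n}$, and write
$$
\omega=\sum_{i,j}c_{ij}\,s^{-i}v^{-j}\,\frac{\rmd s}{s}\wedge\frac{\rmd v}{v}.
$$
Here $1+|h|\le3\max(|s|^{-m},|v|^{-n})$. The monomials are orthogonal for the weight $\max(|s|^{-m},|v|^{-n})^{-2\gamma}$, so each monomial that occurs has finite norm. In polar coordinates, this means that
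$$
ip+jq<\gamma\max(mp,nq)\qquad\text{for all nonzero }(p,q)\in\R_{\ge0}^2.
$$
Equivalently, $i^+/m+j^+/n<\gamma$, where $i^+=\max(i,0)$.

Now expand $\omega$ in bases of $\Omega_{r_1}$ and $\Omega_{r_2}$ adapted to the filtrations. Take a nonzero component of level $(\alpha,\beta)$ with $\alpha+\beta$ maximal. At some pair of poles it contains a monomial with $i^+/m=\alpha$ and $j^+/n=\beta$. Every other component has a smaller level in one of the two variables, so it cannot cancel this monomial. Hence $\alpha+\beta<\gamma$.

Conversely, let $\alpha+\beta<\gamma$. We may assume that $\alpha,\beta>0$. Near a pole, a form in $\Omega_r^\alpha$ is $O(|r|^{\alpha-1})\,\rmd r$. So the integral near a pair of poles is bounded by a multiple of
$$
\int_{|\zeta_1|>1}\int_\C|\zeta_1|^{2\alpha-2}|\zeta_2|^{2\beta-2}|\zeta_1+\zeta_2|^{-2\gamma}\,\rmd^2\zeta_2\,\rmd^2\zeta_1
={\rm const}\int_{|\zeta_1|>1}|\zeta_1|^{2(\alpha+\beta-\gamma)-2}\,\rmd^2\zeta_1<\infty .
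$$
The constant is finite because $0<\beta<\gamma<1$. Where only one of $r_1,r_2$ is large, convergence follows from $\alpha,\beta<\gamma$.
\end{proof}

Put $g=\dim\bigcup_\gamma\calA_\gamma$. By the lemma,
\begin{align}\label{eq:g}
g=\#\{(\alpha,\beta):\alpha\text{ is an exponent of }r_1,\ \beta\text{ is an exponent of }r_2,\ \alpha+\beta<1\},
\end{align}
and the same formula holds with $r_3,r_4$. We distinguish three cases according to this number, which plays the role of the genus of the curves $h=t$.

\subsection{The cases $g=0$ and $g\ge2$}

\begin{lem}\label{lem:g0}
If $g=0$, then $T=T'$.
\end{lem}
\begin{proof}
The least exponent of a function of degree at least two is at most $1/2$, with equality only for a single double pole. So, after normalization, either $\deg r_1\le1$ or $h=x^2+y^2+c$.

In the first case put $Z=r_1(X)+r_2(Y)$. In the second put $Z=(X-iY)(X+iY)+c$. Then $\Tr Z=T$, and $Z$ is either a function of $Y$ or a variable obtained from $(X,Y)$ by a word. By \eqref{eq:detZ},
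$$
\Det(t-h)=\det(t-Z)=t^N-Tt^{N-1}+\cdots
$$
for general $t\in\C$. By Theorem \ref{thm:det}, the same formula holds with $T'$.
\end{proof}

\begin{lem}\label{lem:g2}
If $g\ge2$, then, up to an exchange, $u$ is a M\"obius function of $x$ and $w$ is a M\"obius function of $y$. Consequently, $T=T'$.
\end{lem}
\begin{proof}
We first show that one of the fields $\C(u),\C(w)$ equals one of $\C(x),\C(y)$. Suppose not. Each of these fields is algebraically closed in $K$, so each of $u,w$ depends on both $x$ and $y$, and conversely.

Let $\calA^{(1)}$ be the smallest nonzero space among the $\calA_\gamma$. It equals $\Omega^{\alpha_0}_{r_1}\wedge\Omega^{\beta_0}_{r_2}$, where $\alpha_0,\beta_0$ are the least exponents. So it has the form
$$
\{p(x,y)\,\omega_0:\ p\text{ a polynomial},\ \deg_xp\le k,\ \deg_yp\le l\},
$$
and it has a similar form in $(u,w)$.

Suppose that $(k,l)\ne(0,0)$. The ratios of elements of $\calA^{(1)}$ generate $\C(x)$, $\C(y)$ or $K$. They also generate $\C(u)$, $\C(w)$ or $K$, so by our assumption they generate $K$. Then $\calA^{(1)}$ embeds both copies of $\PP^1\times\PP^1$ onto the same Segre--Veronese surface. Thus $F$ is an automorphism of $\PP^1\times\PP^1$, and it preserves or exchanges the two rulings. This contradicts the assumption.

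Hence $\calA^{(1)}=\C\omega_0$, and each $r_i$ has at most two poles. Put a pole of largest order at $\infty$, and the other one, if any, at $0$. Since $g\ge2$, there is a next space $\calA^{(2)}=\calE\omega_0$ in the filtration. By Lemma \ref{lem:adjoint}, $\calE$ is spanned by $1$ and a nonempty subset of $\{x,1/x,y,1/y\}$, and it contains a variable whenever it contains its reciprocal. The same holds with $u,w$.

Our assumption now forces $x,y,u,w\in\calE$. Therefore $u=f_1(x)+f_2(y)$ with $f_1,f_2$ nonconstant. Then $\partial_x\partial_y(1/u)\ne0$, so $1/u\notin\calE$. By symmetry, none of the four reciprocals lies in $\calE$. Thus $F$ is affine, with four nonzero linear coefficients. Applying $\partial_x\partial_y$ to \eqref{eq:h} gives
$$
u_xu_y\,r_3''(u)+w_xw_y\,r_4''(w)=0 .
$$
So $r_3$ and $r_4$ are polynomials of degree at most two, and $g=0$. This is a contradiction.

We may therefore assume that $w=y$. Then $u=m_y(x)$ for a rational family of M\"obius maps, and $r_3\circ m_y=r_1+c(y)$. For general $y_0$ and $y$, the map $\sigma=m_{y_0}^{-1}\circ m_y$ satisfies
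$$
r_1\circ\sigma=r_1+c(y)-c(y_0).
$$
Since $\deg r_1\ge2$, the finite critical values of $r_1$ form a nonempty finite set. This set is invariant under translation by $c(y)-c(y_0)$, so $c$ is constant. Then $\sigma$ lies in the finite group of M\"obius maps preserving $r_1$, so $m_y$ is constant as well.

Finally, $r_3(u)=r_1(x)+c$ and $r_4(w)=r_2(y)-c$. By \eqref{eq:detZ}, the corresponding matrices have the same characteristic polynomials. Hence $T=T'$.
\end{proof}

\subsection{The case $g=1$}

In this case $\Det(t-h)$ depends on the marking, which must be chosen to suit both sides of \eqref{eq:h}.

\begin{lem}\label{lem:theta}
Let $g=1$. For large $t$, the curve $C_t=\{h=t\}$ is irreducible of genus one. Among its three line bundles of order two, one can designate at least two as {\it good}, in such a way that the following holds. If $L_{C_t}$ is good for all large integers $t$, then for very general $(X,Y)$,
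\begin{align}\label{eq:asym}
t^{-N}\Det(t-h)=1-T/t+o(1/t)\qquad\text{as }t\to\infty\text{ through the integers}.
\end{align}
\end{lem}
\begin{proof}
We first list the possibilities, using \eqref{eq:exp} and \eqref{eq:g}. Suppose that $r_2$ has more than one pole. Then $0$ is an exponent of $r_2$, so $r_2$ has exactly two poles and $\deg r_1=2$. If $r_1$ has a double pole, the poles of $r_2$ have order at most two. If $r_1$ has two simple poles, so does $r_2$. If instead both functions have a single pole, their degrees are $(2,3)$, $(2,4)$ or $(3,3)$, up to order.

In the case $(3,3)$, normalize the cubics to be monic without quadratic terms, and use
$$
\Tr\big((Y+X)^3+(Y-X)^3\big)=\Tr(2Y^3+6YX^2).
$$
After rescaling, we arrive at the following normal forms.
\begin{enumerate}[\rm (a)]
\setlength{\itemsep}{0pt}
\item $h=x^2+r(y)$, where $r$ is a polynomial of degree $3$ or $4$.
\item $h=x^2+r(y)$, where $r$ is a Laurent polynomial with poles of order $1$ or $2$ at both $0$ and $\infty$.
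\item $h=yx^2+2ax+r(y)$, where $r$ is a cubic polynomial. Here $T=\Tr(YX^2+2aX+r(Y))$.
\item $h=x+a^2/x+r(y)$, where $a\neq0$ and $r$ is a Laurent polynomial with simple poles at $0$ and $\infty$.
\end{enumerate}
In each case we complete the square, using moves that fix $y$. Put $p=(t-r)/2$ and define $z$, $q$ and a divisor $D$ on the $y$-line as follows:
$$
\begin{array}{c|c|c|c|c}
 & z & q(y) & t-h & D\\ \hline
{\rm (a)} & x & t-r & q-z^2 & 2[\infty]\\
{\rm (b)} & x & t-r & q-z^2 & [0]+[\infty]\\
{\rm (c)} & yx+a & a^2+y(t-r) & (q-z^2)/y & 2[\infty]\\
{\rm (d)} & x-p & p^2-a^2 & (q-z^2)/x & [0]+[\infty]
\end{array}
$$
For large $t$, the section $q$ of $\calO_{\PP^1}(2D)$ has four distinct zeros, possibly including $0$ or $\infty$. So $C_t=\{z^2=q\}$ is a double cover of genus one, with ramification points $P_1,\dots,P_4$.

A splitting of the four zeros into two pairs gives a factorization $q=bc$ with $b,c\in H^0(\calO_{\PP^1}(D))$. Let $P_1,P_2$ lie over the zeros of $b$, and put
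$$
L=\calO(P_1+P_2-D_y)\cong\calO(P_2-P_1).
$$
The three splittings give the three bundles of order two. The function $z/b$ has divisor $P_3+P_4-P_1-P_2$, so $1$ and $z/b$ form a basis of $H^0(L(D_y))$. Multiplication by $z$ sends them to $b\cdot(z/b)$ and $c\cdot1$. Let $Z$ be the matrix variable corresponding to $z$. By Theorem \ref{thm:det} we may compute $\Det$ in the variables $(z,y)$, and for $L_{C_t}=L$ we obtain
\begin{align}\label{eq:two}
\Det(q-z^2)=\det\begin{pmatrix}c(Y)&Z\\ Z&b(Y)\end{pmatrix}=\det q(Y)\,\det\big(1-b(Y)^{-1}Zc(Y)^{-1}Z\big).
\end{align}
The estimates below are locally uniform in $y\in\C\setminus\{0\}$, so they apply to any fixed invertible $Y$.

\underline{\bf Cases (a) and (b)}: In (a), all four zeros tend to $\infty$. We call every splitting good and take $b=(1-y/y_1)(1-y/y_2)$. In (b), two zeros tend to $0$ and two tend to $\infty$. We call good the two splittings which pair a small zero $y_1$ with a large zero $y_2$, and take $b=(1-y_1/y)(1-y/y_2)$. In both cases $b\to1$ and $c/t\to1$. So \eqref{eq:two} equals
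$$
\det(t-r(Y))\,\big(1-t^{-1}\Tr X^2+o(1/t)\big),
$$
which gives \eqref{eq:asym}.

\underline{\bf Case (c)}: One zero $y_1$ tends to $0$, and the other three tend to $\infty$. We call every splitting good and take $b=(y-y_1)(1-y/y_2)$. Then $b\to y$ and $c/t\to1$, so
$$
\Det(t-h)=\det\big(t-r(Y)+a^2Y^{-1}\big)\,\big(1-t^{-1}\Tr(Y^{-1}Z^2)+o(1/t)\big).
$$
Since $Z=YX+a$, we have $\Tr(Y^{-1}Z^2)=\Tr(YX^2+2aX+a^2Y^{-1})$. This gives \eqref{eq:asym}.

\underline{\bf Case (d)}: Each of $p-a$ and $p+a$ has one small and one large zero. Their small zeros $y_+$ and $y_-$ solve $r(y_\pm)=t\mp2a$, so they differ by $O(t^{-2})$. We call good the two splittings
$$
b=(p-a)e,\qquad c=(p+a)/e,\qquad\text{where}\quad e=1\quad\text{or}\quad e=\frac{y-y_-}{y-y_+}=1+O(t^{-2}).
$$
Then $\sigma:=(b+c)/2=p+O(t^{-2})$ and $\delta:=(c-b)/2=a+O(t^{-1})$. Conjugating the matrix in \eqref{eq:two} by $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ turns it into
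$$
\begin{pmatrix}\sigma(Y)+Z&\delta(Y)\\ \delta(Y)&\sigma(Y)-Z\end{pmatrix}
=\begin{pmatrix}X+O(t^{-2})&a+O(t^{-1})\\ a+O(t^{-1})&t-r(Y)-X+O(t^{-2})\end{pmatrix}.
$$
Its determinant is
$$
\det X\,\big(1+O(t^{-2})\big)\det\big(t-r(Y)-X-a^2X^{-1}+O(t^{-1})\big).
$$
Dividing by $\Det x=\det X$ gives \eqref{eq:asym}.
\end{proof}

\begin{prop}[Trace formula]\label{prop:trace}
The identity \eqref{eq:h} implies $T=T'$ for every $N$.
\end{prop}
\begin{proof}
By Lemmas \ref{lem:g0} and \ref{lem:g2}, we may assume that $g=1$. For large $t$, the curve $C_t$ is the same prime divisor for both sides of \eqref{eq:h}. At least two of its three bundles of order two are good for $(x,y)$, and at least two are good for $(u,w)$. So one of them is good for both. Choose a marking which assigns such a bundle to $C_t$ for every large integer $t$. By Theorem \ref{thm:det}, the expansion \eqref{eq:asym} then holds with both $T$ and $T'$.
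\end{proof}

\subsection{The matrix equation}

\begin{thm}[From scalars to matrices]\label{thm:matrix}
If $V_1',\dots,V_4'$ are rational and $({\rm E}_1)$ holds, then $({\rm E}_N)$ holds for all $N$.
\end{thm}
\begin{proof}
Write each $V_i$ as a rational function $r_i$ plus a linear combination of functions $\log(\,\cdot-c)$. Then $({\rm E}_1)$ takes the form
$$
\rmd R+\sum_km_k\frac{\rmd\phi_k}{\phi_k}=0,\qquad R=r_1(x)+r_2(y)-r_3(u)-r_4(w).
$$
Here $m_k\in\C$, and each $\phi_k$ is $\Delta_1$ or one of $x-c$, $y-c$, $u-c$, $w-c$.

Factor the $\phi_k$ into irreducible polynomials $P$, so that the sum becomes $\sum_Pn_P\,\rmd P/P$. The form $\rmd R$ has no residues. Hence all $n_P$ vanish and $R$ is constant. We absorb this constant into $r_1$.

By \eqref{eq:detZ}, we have $\Delta_N=\Det\Delta_1$, and the difference of the two sides of $({\rm E}_N)$ is
$$
\rmd(T-T')+\sum_km_k\,\rmd\log\Det\phi_k=\rmd(T-T')+\sum_Pn_P\,\rmd\log\Det P .
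$$
This vanishes by Proposition \ref{prop:trace}.
\end{proof}

\begin{rem}
The example \eqref{eq:five} shows that Proposition \ref{prop:trace} fails for five variables. Rationality cannot be dropped from Theorem \ref{thm:matrix} either. For $u=yx$ and $w=y^2x$ we have
$$
\log^2x-2\log^2y=2\log^2u-\log^2w,
$$
and adding $\log t$ to each potential accounts for the Jacobian. Now take $X=e^A$, $Y=e^B$, $U=YX$ and $W=Y^2X$. By the Campbell--Hausdorff formula, the traces of the two sides differ by $\frac16\Tr[A,B]^2$ plus terms of higher order.
\end{rem}

\section{Potential correspondence}\label{sec5}

\subsection{Freeness}

\begin{thm}[From independence to freeness]\label{thm:free}
Under the assumptions of Theorem \ref{main2}, the outputs $U,W$ are free and their laws are critical for $V_3,V_4$.
\end{thm}
\begin{proof}
By Section \ref{sec2.2}, we may use the word itself in place of its selfadjoint form. The laws of $X,Y$ have no atoms, so Section \ref{sec2.3} applies, and all variables of the word lie in $\calR$.

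For each pair $(A,B)$ along the word we construct derivations $\partial_A,\partial_B$ with
$$
\partial_AA=\partial_BB=1\otimes1,\qquad\partial_AB=\partial_BA=0,
$$
together with conjugates $\xi_A,\xi_B\in\calR$. By Lemma \ref{lem:conj}, we start with $V_1'(X)$ and $V_2'(Y)$. The move (M1) exchanges the data. For the other moves, let $A'$ be the new first variable. The formulas below follow from \eqref{eq:sharp}.

For (M2), write $\partial_Bf(B)=\sum a_i\otimes b_i$, where $a_i,b_i$ are rational functions of $B$. Take
$$
\partial_{A'}=\partial_A,\quad\xi_{A'}=\xi_A,\qquad \partial_B'=\partial_B-\partial_A\#\sum a_i\otimes b_i,\quad\xi_B'=\xi_B-\sum b_i\xi_Aa_i .
$$
For (M3), put $k=f(B)^{-1}$ and write $\partial_Bk=\sum a_i\otimes b_i$ in the same way. Take
\begin{align*}
\partial_{A'}&=\partial_A\#(k\otimes1), & \xi_{A'}&=\xi_Ak,\\
\partial_B'&=\partial_B+\partial_A\#\sum a_i\otimes b_iA', & \xi_B'&=\xi_B+\sum b_iA'\xi_Aa_i+(f'/f)(B).
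\end{align*}
For (M4), leave the data of $B$ unchanged and take
$$
\partial_{A'}=-\partial_A\#(A\otimes A),\qquad\xi_{A'}=2A-A\xi_AA .
$$

All these conjugates are given by rational expressions which can also be evaluated at general matrices. On matrices, the formulas show that the $1$-form $\Tr(\xi_A\rmd A+\xi_B\rmd B)$ is unchanged by (M1) and (M2). It gains $\rmd\log\det f(B)$ under (M3), and $-2\,\rmd\log\det A$ under (M4). So at the end of the word, $\Tr(\xi_U\rmd U+\xi_W\rmd W)$ is the left side of $({\rm E}_N)$.

By Theorem \ref{thm:matrix}, we get
$$
\xi_U=V_3'(U),\qquad\xi_W=V_4'(W)
$$
on matrices of all sizes, hence in the free skew field, and hence for our operators. Since $\xi_U,\xi_W$ are bounded, $V_3',V_4'$ have no poles on the spectra of $U,W$. The defining relation of the conjugates, applied to $p(U)$ and $p(W)$, is now \eqref{eq:SD}.

Freeness follows by the liberation argument of \cite{Voi99}. Put $\delta=\partial_U\#(U\otimes1-1\otimes U)$. For a polynomial $P$ in $U,W$,
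$$
(\tau\otimes\tau)(\delta P)=(\tau\otimes\tau)(\partial_U[U,P])=\tau\big(V_3'(U)[U,P]\big)=0 .
$$
Let $P=a_1b_1\cdots a_nb_n$ with centered $a_j\in\C[U]$ and $b_j\in\C[W]$. We have $\delta a_j=a_j\otimes1-1\otimes a_j$ and $\delta b_j=0$. So $\delta P+1\otimes P$ is a signed sum of tensors of shorter nonempty alternating centered products. Products of odd length at least three reduce to shorter ones by the trace property. Induction on the length gives $\tau(P)=0$.
\end{proof}

\subsection{Rationality of the potentials}

\begin{prop}\label{prop:rational}
Let $F\colon I_1\times I_2\to I_3\times I_4$ be a birational map which is regular together with its inverse, and whose four partial derivatives vanish nowhere. Suppose that it takes $\rho_1\otimes\rho_2$ to $\rho_3\otimes\rho_4$, where the $\rho_i=e^{-V_i}$ are positive $C^2$ probability densities. Then all $V_i'$ are rational.
\end{prop}
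\begin{proof}
Let $J$ be the Jacobian of $F$. Apply $\partial_u\partial_w$ to
\begin{align}\label{eq:classical}
V_1(x)+V_2(y)+\log|J|=V_3(u)+V_4(w).
\end{align}
This shows that, for each fixed $y$, the function $V_1''+a(x,y)V_1'$ is rational in $x$, where $a=x_{uw}/(x_ux_w)$. If $a$ depends on $y$, then comparing two values of $y$ shows that $V_1'$ is rational.

Otherwise, let $\phi_1$ be a nonconstant real solution of $\phi''+a\phi'=0$. It is strictly monotone, and $\partial_u\partial_w\phi_1(x)=0$. So $\phi_1(x)=\psi(u)+\chi(w)$. Since $\psi'(u)/\chi'(w)=x_u/x_w$, the functions $\psi'$, $\chi'$ and $\phi_1'$ are rational. Therefore $(V_1'/\phi_1')'$ is rational.

The same applies to the other variables. In all cases we can write
$$
V_i'=R_i+\ell_i\phi_i',
$$
where $R_i$ and $\phi_i'\neq0$ are rational and $\ell_i$ is a linear combination of functions $\log(\,\cdot-c)$. Suppose that some $\ell_i$ is not zero.

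Continuing the differential of \eqref{eq:classical} analytically around a prime divisor $C$ gives
$$
\res_C(\rmd\ell_1)\,\rmd\phi_1+\res_C(\rmd\ell_2)\,\rmd\phi_2=\res_C(\rmd\ell_3)\,\rmd\phi_3+\res_C(\rmd\ell_4)\,\rmd\phi_4 .
$$
If $\ell_1\ne0$, take for $C$ a line $x=c$ on which $\rmd\ell_1$ has a nonzero residue. Then $\rmd\phi_1$ is a constant linear combination of $\rmd\phi_3$ and $\rmd\phi_4$. Both coefficients are nonzero because $x_ux_w\ne0$, so $\ell_3,\ell_4\ne0$. By symmetry, all $\ell_i$ are nonzero, and $(\phi_3,\phi_4)$ is an affine function of $(\phi_1,\phi_2)$. Its linear part $A$ has four nonzero real entries.

By the Darmois--Skitovich theorem \cite{KLR73}, the image of each $\rho_i$ under $\phi_i$ is Gaussian. Since $\phi_3$ and $\phi_4$ are uncorrelated,
\begin{align}\label{eq:neg}
A_{11}A_{22}/(A_{12}A_{21})<0.
\end{align}
Moreover, $V_i+\log|\phi_i'|$ is a quadratic polynomial in $\phi_i$. As $V_i'$ is not rational, neither is $\phi_i$. So the additive group $\Gamma_i\subset\C$ generated by the residues of $\rmd\phi_i$ is nonzero. The vectors $(\res_C\rmd\phi_1,\res_C\rmd\phi_2)$, over all prime divisors $C$, generate $\Gamma_1\times\Gamma_2$. Hence $A$ maps $\Gamma_1\times\Gamma_2$ onto $\Gamma_3\times\Gamma_4$.

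Let $e_1,e_2$ be nonzero residues of $\rmd\phi_1,\rmd\phi_2$. For coprime $j,k\ge1$, there is a prime divisor along which local parameters at the two poles vanish to orders $j$ and $k$. Therefore $jA_{11}e_1+kA_{12}e_2$ is an integer multiple of one of the finitely many residues of $\rmd\phi_3$. This forces $A_{11}e_1/(A_{12}e_2)$ to be rational. So $\Gamma_1$ and $\Gamma_2$ are cyclic, and likewise $\Gamma_3$ and $\Gamma_4$.

With respect to their generators, $A$ becomes a matrix in $GL_2(\Z)$ which still satisfies \eqref{eq:neg}. But an integer matrix satisfying \eqref{eq:neg} has determinant of modulus at least two. This contradiction shows that all $\ell_i$ vanish.
\end{proof}

\subsection{Random matrices and equilibrium measures}

\begin{thm}[Potential correspondence]\label{thm:corr}
Under the assumptions of Theorem \ref{main3}, its assertions (1) and (2) hold.
\end{thm}
\begin{proof}
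(1) The Hermitian pairs with spectra in $I_1,I_2$ form a convex set which is Zariski dense in $M_N(\C)^2$. By Theorem \ref{thm:matrix}, the function
$$
\Tr V_1(X)+\Tr V_2(Y)+\log|\Delta_N|-\Tr V_3(U)-\Tr V_4(W)
$$
is constant on this set. It vanishes at scalar pairs, so it vanishes everywhere, and in particular at real symmetric pairs. Now apply \eqref{eq:jac}.

(2) Freeness follows from Theorem \ref{thm:free}, and it remains to identify the laws. For $i=1,2$, choose a compact interval $J_i\subset I_i$ containing the support of $\mu_{V_i}$. Apply the selfadjoint form to the generators of the unital full free product $C(J_1)*C(J_2)$. The outputs are norm limits of polynomials in the generators. Their spectra lie in compact intervals $J_3\subset I_3$ and $J_4\subset I_4$, which we enlarge to contain the supports of $\mu_{V_3}$ and $\mu_{V_4}$. By (1),
$$
p_N:=\frac{Z_N(V_1,J_1)Z_N(V_2,J_2)}{Z_N(V_3,J_3)Z_N(V_4,J_4)}\le1 .
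$$
So \eqref{eq:Z} gives
$$
\Sigma_{V_1}(\mu_{V_1})+\Sigma_{V_2}(\mu_{V_2})\le\Sigma_{V_3}(\mu_{V_3})+\Sigma_{V_4}(\mu_{V_4}).
$$
The inverse word gives the opposite inequality. Hence $p_N=e^{-o(N^2)}$.

Let $X_N,Y_N$ be independent samples of the ensembles for $(V_1,J_1)$ and $(V_2,J_2)$. By (1), the law of $(U_N,W_N)$ is the product of the ensembles for $(V_3,J_3)$ and $(V_4,J_4)$, conditioned on an event of probability $p_N$. By Section \ref{sec2.1}, their empirical distributions converge in probability to $\mu_{V_3}$ and $\mu_{V_4}$.

On the other hand, $X_N,Y_N$ are uniformly bounded, independent and unitarily invariant. So they converge in joint distribution to the free pair $(X,Y)$ \cite[Chapter 4]{HP00}. By the polynomial approximation above, the empirical distributions of $U_N,W_N$ converge to the laws of $U,W$.
\end{proof}

\section{Examples}\label{sec6}

\subsection{Beta prime and Meixner-type free gamma distributions}

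\begin{ex}
The formulas $U=X+Y$ and $W=U^{1/2}Y^{-1}U^{1/2}-1$ give the selfadjoint form of a word which matches four copies of $(0,\infty)$. The scalar map is $F(x,y)=(x+y,x/y)$. It takes gamma laws of shapes $a,b$ to the gamma law of shape $a+b$ and the beta prime law $\beta'(a,b)$.

Let $a,b>1$. The potential correspondence sends the gamma law of shape $a$ to the Marchenko--Pastur law $\pi_{1,a}$. Also, $W$ has the same law as $Y^{-1/2}XY^{-1/2}$. So Theorem \ref{main3} shows that the correspondence sends $\beta'(a,b)$ to $\pi_{1,a}\boxtimes\pi_{1,b}^{\langle-1\rangle}$, where $\langle-1\rangle$ denotes the image under $x\mapsto1/x$.

Take $a=t/(\theta(\lambda-1))$ and $b=1+t/\theta$, and dilate by $t(\lambda-1)$. The free law becomes the generalized Meixner-type free gamma distribution $\mu_{t,\theta,\lambda}$. We recover the entropy theorem of \cite{SU25} for $1<\lambda<1+t/\theta$. The agreement between the classical and free product formulas observed there is one marginal of Theorem \ref{main3}.
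\end{ex}

\begin{ex}
Let $\alpha,\beta>0$. The map $H_I^+$, which is the top of the hierarchy in \cite{SU22}, factors as
$$
s=\frac{1+\beta y}{1+y}\,x,\qquad u=\frac{\beta+\alpha s}{\alpha(1+s)}\,y,\qquad w=\frac{\alpha(1+u)}{\beta(1+\alpha u)}\,s .
$$
Apart from exchanges, this word consists of three moves (M3) with positive multipliers. So it matches four copies of $(0,\infty)$. For positive parameters with $p+p'=q+q'$, it preserves independence for the densities
\begin{align*}
\rho_1&\propto x^{p-1}(1+x)^{-q}(1+\alpha x)^{-q'}, & \rho_2&\propto y^{q-1}(1+y)^{-p}(1+\beta y)^{-p'},\\
\rho_3&\propto u^{q-1}(1+u)^{-p}(1+\alpha u)^{-p'}, & \rho_4&\propto w^{p-1}(1+w)^{-q}(1+\beta w)^{-q'};
\end{align*}
see \cite[Theorem 1.1]{SU22}. Theorem \ref{main3} gives a positive definite matrix version, a generalization proposed in \cite{SU22}. It also gives a free version when $p,p',q,q'>1$. For $\alpha=1$, the variables $X$ and $U$ then have free beta prime laws.
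\end{ex}

\subsection{A quartic potential}

\begin{ex}
Let $V_1(x)=V_3(x)=c\,(bx-(x^2-1)^2)$ and $V_2(y)=V_4(y)=cy^2$. Consider
$$
S=Y-X^2+1,\qquad U=-X-\tfrac b2S^{-1},\qquad W=S+U^2-1 .
$$
This map is modeled on a B\"acklund transformation of the second Painlev\'e equation. For scalars,
$$
V_1(x)+V_2(y)=c\,\big(s^2+2s(x^2-1)+bx\big),
$$
and the right side is unchanged when $x$ is replaced by $u$. So $({\rm E}_1)$ holds. For $b\neq0$ the function $u$ has degree three in $x$, so the map is not quadrirational \cite{ABS04}.

Let $|b|$ be small and $c$ large. Then $V_1$ is strictly convex on $[-\frac12,\frac12]$ with an interior minimum. The maximizer of $\Sigma_{V_1}$ on this interval is supported in its interior, and is therefore critical. Let $X$ have this law, and let $Y$ be free from $X$ and centered semicircular with variance $1/(2c)$. Then $S$ is invertible. By Theorem \ref{main2}, $U$ and $W$ are free, and $W$ is again semicircular.
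\end{ex}

\subsection{Final remark}

Our results construct matrix and free independence properties from classical ones. We have not considered whether these properties characterize the laws. The free statements concern bounded variables with critical laws, so they do not cover the laws $\mu_{t,\theta,\lambda}$ with $\lambda\ge1+t/\theta$. Theorem \ref{main1} applies to every birational map of the plane, but the selfadjoint statements need a real word, and Theorem \ref{main3} needs one that matches the intervals. Finally, the construction of $\Det$ is specific to two variables.

\end{document}
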